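# Pinning Down the Latent Dimension of Push-Forward Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A push-forward generative model applies a Lipschitz map to a Gaussian vector in $\mathbb R^d$. If the target has $m$ disconnected modes, some samples must miss all of them. Issenhuth et al. (2023) analyze this loss of precision for spherical modes when $d\ge m-1$, and ask what happens in lower dimension. We study the question for modes of arbitrary shape. For every target, the optimal precision is constant from $d=m-1$ onward. This threshold is asymptotically sharp: on one target, the precision is $1-o(1)$ at $d=m-1$ and $o(1)$ at $d=0.99m$. Our main result shows that a larger Lipschitz constant is a poor substitute for the missing dimensions. If the constant is multiplied by $K\le c\log m/\log\log m$, the worst-case precision is $m^{-\Theta(1/K)}$ throughout the range $\log_2m\le d\le m^{0.99}$. The hard targets are unions of congruent convex polytopes.

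## 1. Introduction

GANs (Goodfellow et al., 2014) and VAEs (Kingma & Welling, 2014) draw a Gaussian latent vector and pass it through a neural network. Following Salmona et al. (2022), we call them *push-forward generative models*. Their output has connected support. When the data form several separated modes, part of the generated mass therefore lands between the modes. The fraction that lands on them is the *precision*.

Issenhuth et al. (2023) relate the best precision of an $L$-Lipschitz generator to the Gaussian multi-bubble theorem. For $m$ spherical modes and latent dimension $d\ge m-1$, they build generators from the Voronoi cones of a regular simplex. In experiments, they also find that precision rises with $d$ and then levels off. This raises two questions. Does precision always level off, at a dimension that depends only on $m$? And how far can the hypothesis $d\ge m-1$ be weakened?

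One might expect $d\approx\log m$ to suffice. A generator only has to hit each mode with the right probability, and need not fill it. Moreover, $m$ points can be placed in $O(\log m)$ dimensions with little distortion (Johnson & Lindenstrauss, 1984). For small, nearly equidistant modes this expectation is correct up to constants (Lemma 3.5).

We show that it fails for general modes, even convex ones, and that the required dimension can be exponentially larger. Our contributions are as follows.

- **Saturation.** For any $m$ modes, latent dimensions beyond $m-1$ bring no gain in precision (Theorem 3.3).
- **A sharp threshold.** The value $m-1$ cannot be replaced by $(1-\eta)(m-1)$ for any fixed $\eta>0$ (Theorem 3.4).
- **No dimension reduction.** Even after multiplying the Lipschitz constant by $K$, constant precision can require $d\ge m/(K\log m)^{O(K)}$ (Theorem 3.7). This is the main result.
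- **The worst-case rate.** For $\log_2m\le d\le m^{1-\eta}$ and $K\le c\eta\log m/\log\log m$, the worst-case precision is $m^{-\Theta_\eta(1/K)}$ (Corollary 3.8).

## 2. Related Work

### 2.1 Notation

**Data.** The target $\mu^\star$ is a distribution on $\mathbb R^D$ whose support consists of modes $S_1,\dots,S_m$. All norms are Euclidean unless indicated.

**Push-forward generative models.** We write $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$, and $\mathscr G_L^d$ for the set of $L$-Lipschitz maps $\mathbb R^d\to\mathbb R^D$. A generator $G$ gives mode $i$ the mass
$$p_i(G)=G\sharp\gamma_d(S_i).$$
The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. The closed $r$-neighborhood of a set $B$ is $B^r$. The letters $c,C$ denote positive universal constants.

### 2.2 Latent dimension and disconnected distributions

Khayatkhoei et al. (2018) documented the difficulty of learning disconnected supports. Tanielian et al. (2020) and Salmona et al. (2022) quantified it through Gaussian isoperimetry, and Tam et al. (2026) obtained versions for locally Lipschitz generators. These Gaussian bounds are the same in every latent dimension, so they cannot separate small $d$ from large $d$.

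For spheres with centers $X_i$, let $\varepsilon_{\min}$ and $\varepsilon_{\max}$ be the extreme values of $\|X_i-X_j\|/L$ over $i\ne j$. For large $L$ and $d\ge m$, Issenhuth et al. (2023) place the optimal loss of precision between the orders $\varepsilon_{\min}\sqrt{\log m}$ and $\varepsilon_{\max}\sqrt{m\log m}$. Their analysis builds on Schechtman (2012). If the Lipschitz constant is unconstrained, space-filling constructions can compensate for a small latent dimension (Bailey & Telgarsky, 2018).

Dimension reduction is known for some specific Gaussian partition problems. Perimeter-minimizing partitions into $m$ cells depend on at most $m-1$ coordinates (Heilman, 2018; Milman & Neeman, 2022). Noise stability can be approximately optimized in bounded dimension (De et al., 2017). Those problems allow the cells to be reshaped freely, whereas our modes are prescribed. We know of no earlier bound showing that precision alone can require a latent dimension polynomial in $m$.

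### 2.3 Measuring precision and balance

The precision of $G$ is $\alpha_G=\sum_ip_i(G)$. A constant generator can have precision one, so some balance must be imposed. Issenhuth et al. (2023) call $G$ *well-balanced* if all the $p_i(G)$ are equal. We use two scores that are defined for every generator:
$$\bar\alpha_G=m\min_ip_i(G),\qquad \omega_G=\sum_{i=1}^m\min\{p_i(G),1/m\}.$$
We call them the *balanced precision* and the *overlap*. They satisfy $\bar\alpha_G\le\omega_G\le\alpha_G$, with equality throughout when $G$ is well-balanced. The overlap is the more forgiving score, since dropping one mode lowers it by at most $1/m$. Neither score depends on how mass is spread within a mode.

## 3. The Latent Dimension Threshold in Push-Forward Generative Models

We want to know how the best achievable precision varies with $d$. The shape of the modes is left free.

**Assumption 3.1 (Disconnected modes).** The sets $S_1,\dots,S_m$, with $m\ge2$, are compact and pairwise disjoint, and each has $\mu^\star$-measure $1/m$.

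**Definition 3.2.** The optimal precision for the target is
$$\alpha^\star(d,L)=\sup_{G\in\mathscr G_L^d}\bar\alpha_G.$$

It is nondecreasing in $d$, because a generator may ignore coordinates. All proofs are in Appendix A.

### 3.1 Saturation of the precision

**Theorem 3.3 (Saturation).** *Suppose Assumption 3.1 holds. For every $N$, every $G\in\mathscr G_L^N$ and every $\delta>0$, there is a $1$-Lipschitz map $T:\mathbb R^{m-1}\to\mathbb R^N$ such that*
$$p_i(G\circ T)\ge p_i(G)-\delta\qquad\text{for all }i.$$
*In particular, $\alpha^\star(d,L)=\alpha^\star(m-1,L)$ for all $d\ge m-1$ and all $L$.*

The number $m-1$ is thus not specific to the multi-bubble theorem. The proof combines the generalized localization argument of Fradelizi & Guédon (2006) with the contraction theorem of Caffarelli (2000). A similar combination appears in Gromov's (2003) work on waists.

To see that the threshold is sharp, we use as a target a version of the truncated latent distribution of Issenhuth et al. (2023, Section 3.3). Let $u_1,\dots,u_m\in\mathbb R^{m-1}$ be the unit vertices of a centered regular simplex. Define $\tau$ by $\bar\Phi(\tau)=(\log m)/m$, and set
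$$S_i=\Big\{y:\ \|y\|\le m,\ \ \langle u_i,y\rangle\ge\tau,\ \ \langle u_i-u_j,y\rangle\ge\tfrac1{\log m}\ \text{ for all }j\ne i\Big\}.\tag{1}$$

**Theorem 3.4 (The threshold is sharp).** *For the modes (1), $\alpha^\star(m-1,1)\to1$ as $m\to\infty$. For every $\eta\in(0,1)$ there is $c_\eta>0$ such that, for all large $m$ and all $d\le(1-\eta)(m-1)$,*
$$\alpha^\star(d,1)\le\exp\big(-c_\eta\sqrt{\log m}\big).$$

The proof uses the exact value of the Lipschitz constant. We next ask how much can be recovered by increasing that constant.

### 3.2 Precision in logarithmic dimension

A simple strategy picks one point in each mode and jumps between these points.

**Lemma 3.5.** *Let $X_i\in S_i$ and $\varepsilon=\max_{i,j}\|X_i-X_j\|/L$. If $d\ge\log_2m$, then*
$$\alpha^\star(d,L)\ge\exp\Big(-2\varepsilon\big(\sqrt{2\log m}+2\varepsilon+1\big)\Big).$$

If the target can be generated at all with Lipschitz constant $L$, the points can be chosen within $O(L\sqrt{\log m})$ of one another. This gives a guarantee that ignores the shape of the modes.

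**Corollary 3.6.** *Suppose some $L$-Lipschitz generator, in any latent dimension, has $\bar\alpha_G\ge1/m$. Then, for all $d\ge\log_2m$ and $K\ge1$,*
$$\alpha^\star(d,KL)\ge m^{-304/K}.$$

So logarithmic dimension always yields constant precision, at the cost of a factor $K$ of order $\log m$.

### 3.3 Optimality of the logarithmic construction

For some targets, this crude strategy has the right order of exponent until $d$ is almost linear in $m$.

**Theorem 3.7 (No dimension reduction).** *Let $m$ be a sufficiently large power of two, and let $1\le d\le m/2$. There is a target whose modes are $m$ congruent convex polytopes, at mutual distance at least $(\log_2m)^{-3}$, with the following properties.*

1. *Some well-balanced $G\in\mathscr G_1^{m-1}$ has precision at least $1-1/\log_2m$.*
2. *For every $K\ge1$ and every $G\in\mathscr G_K^d$,*
$$\bar\alpha_G\le\omega_G\le CK^2(\log m)^2\Big(\frac dm\Big)^{1/(1200K)}.\tag{2}$$

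A guarantee of constant precision for all such targets therefore requires $d\ge m/(K\log m)^{O(K)}$. It also requires $K$ to be at least of order $\log(m/d)/\log\log m$.

The target is a Gaussian version of the classical addressing function from Boolean complexity. A sample consists of a short vector $y$ and a long table of words. The vector $y$ is decoded to an address. The mode records this address and the rounded value of the word stored there.

A high-dimensional generator can randomize all the words at once. A low-dimensional generator has total variance at most $K^2d$, so it must keep most words almost frozen and move each one as its address approaches. By isoperimetry, many words are then moving at the same time. They all belong to a short list determined by $y$, and there are few such lists because $y$ has dimension $O(\log m)$. Gaussian concentration shows that no list of almost frozen words can move that much.

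Combining the last two results gives the worst-case rate. Let $W(m,d,K)$ be the infimum of $\alpha^\star(d,K)$ over all targets with $m$ modes and $\alpha^\star(m-1,1)\ge0.99$.

**Corollary 3.8 (Worst-case precision).** *Fix $\eta\in(0,1)$, and let $m$ be a sufficiently large power of two. If $\log_2m\le d\le m^{1-\eta}$ and $1\le K\le c\eta\log m/\log\log m$, then*
$$m^{-304/K}\le W(m,d,K)\le m^{-\eta/(2400K)}.$$

**What if the modes are spheres?** Lemma 3.5, applied to their centers, bounds the loss by $O(\varepsilon_{\max}\sqrt{\log m})$ once $d\ge\log_2m$. For small, nearly equidistant spheres, this has the order of the isoperimetric lower bound. Our polytopes behave differently because the places where a mode comes close to its various neighbors are far apart.

**What if the generator drops some modes?** This does not evade Theorem 3.7, since (2) bounds the overlap. The proportion of modes that receive at least half of their target mass is at most $2\omega_G$.

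**What if the weights are unequal?** The first assertion of Theorem 3.3 treats each mode separately and never uses the weights. Saturation at $m-1$ therefore holds for any weights.

## 4. Conclusion

The hypothesis $d\ge m-1$ marks the point where precision saturates, for modes of any shape. In the worst case it cannot be improved by any constant factor. Allowing a constant-factor increase in the Lipschitz constant saves at most a polylogarithmic factor in dimension. A latent space can thus be too small even when the generator is only asked to choose a mode and land in it.

**Limitations.** For $\log_2m\le d\le m^{1-\eta}$, the factor $K$ that restores constant precision is determined only up to a factor $\log\log m$. For $d=m^{1-o(1)}$, we have no general construction matching (2). The hard targets are designed examples, and we make no claim that image datasets resemble them. Their modes are not spheres, so they do not contradict the results of Issenhuth et al. (2023).

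## References

- Aurenhammer, F., Hoffmann, F., and Aronov, B. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20, 1998.
- Bailey, B. and Telgarsky, M. Size-noise tradeoffs in generative networks. *NeurIPS*, 2018.
- Borell, C. Convex measures on locally convex spaces. *Ark. Mat.*, 12, 1974.
- Borell, C. Convex set functions in $d$-space. *Period. Math. Hungar.*, 6, 1975.
- Caffarelli, L. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214, 2000.
- De, A., Mossel, E., and Neeman, J. Noise stability is computable and approximately low-dimensional. *CCC*, 2017.
- Fradelizi, M. and Guédon, O. A generalized localization theorem and geometric inequalities for convex bodies. *Adv. Math.*, 204, 2006.
- Goodfellow, I., et al. Generative adversarial nets. *NeurIPS*, 2014.
- Gromov, M. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, 13, 2003.
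- Heilman, S. The structure of Gaussian minimal bubbles. arXiv:1805.10203, 2018.
- Issenhuth, T., Tanielian, U., Mary, J., and Picard, D. Unveiling the latent space geometry of push-forward generative models. *ICML*, 2023. arXiv:2207.10541.
- Johnson, W. and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26, 1984.
- Khayatkhoei, M., Singh, M., and Elgammal, A. Disconnected manifold learning for generative adversarial networks. *NeurIPS*, 2018.
- Kingma, D. and Welling, M. Auto-encoding variational Bayes. *ICLR*, 2014.
- Ledoux, M. *The Concentration of Measure Phenomenon*. AMS, 2001.
- Milman, E. and Neeman, J. The Gaussian double-bubble and multi-bubble conjectures. *Ann. of Math.*, 195, 2022.
- Salmona, A., De Bortoli, V., Delon, J., and Desolneux, A. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.
- Schechtman, G. Approximate Gaussian isoperimetry for $k$ sets. *Geometric Aspects of Functional Analysis*, 2012.
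- Tam, E., Liu, Q., Engelhardt, B., and Bai, R. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.
- Tanielian, U., Issenhuth, T., Dohmatob, E., and Mary, J. Learning disconnected manifolds: a no GAN's land. *ICML*, 2020.

## A. Technical results: proofs

### A.1 Standard Gaussian facts

Expectations of functions on a latent space are taken under its standard Gaussian measure. For isoperimetry, concentration and the Poincaré inequality, see Ledoux (2001).

The hazard rate $-(\log\bar\Phi)'(x)$ lies between $x$ and $1+\max(x,0)$. Integrating these bounds gives the exponential estimates in (F1) and (F2).

**(F1) Isoperimetry.** If $\gamma_d(B)\ge\bar\Phi(t)$, then $\gamma_d(B^r)\ge\bar\Phi(t-r)$ for all $r\ge0$. When $0\le r\le t$, this is at least $e^{rt/2}\bar\Phi(t)$.

**(F2) Translations.** If $\gamma_d(B)=\bar\Phi(t)$ with $t\ge0$, and $\|v\|\le r$, the Neyman–Pearson lemma gives $\bar\Phi(t+r)\le\gamma_d(B+v)\le\bar\Phi(t-r)$. Hence
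$$e^{-r(t+r+1)}\gamma_d(B)\le\gamma_d(B+v)\le e^{r(t+1)}\gamma_d(B).$$
If $\bar\Phi(t)=1/N$ with $N\ge2$, then $0\le t\le\sqrt{2\log N}$, and $t\sim\sqrt{2\log N}$ as $N\to\infty$.

**(F3) Total variance.** If $G\in\mathscr G_K^d$, the Poincaré inequality gives
$$\mathbb E\|G-\mathbb EG\|^2\le\mathbb E\|DG\|_{\mathrm{HS}}^2\le K^2d.$$

**(F4) Concentration.** If $f$ is real-valued and $K$-Lipschitz and $u\ge0$, each of the events $\{\pm(f-\mathbb Ef)\ge u\}$ has probability at most $e^{-u^2/(2K^2)}$. For $J$ such functions, a union bound gives
$$\mathbb E\max_{j\le J}(f_j-\mathbb Ef_j)_+^2\le\int_0^\infty\min\{1,Je^{-x/(2K^2)}\}\,dx=2K^2(\log J+1).$$

### A.2 Proof of Theorem 3.3

We use two published results.

- **Borell (1974, 1975).** Weak limits of log-concave probability measures are log-concave. A log-concave probability measure has a log-concave density with respect to Lebesgue measure on the affine hull of its support.
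- **Caffarelli (2000).** A probability measure with a log-concave density with respect to $\gamma_\ell$ is the image of $\gamma_\ell$ under a $1$-Lipschitz map.

Put $B_i=G^{-1}(S_i)$, a closed set. Choose a closed ball $\mathcal B\subset\mathbb R^N$ of positive radius with $\gamma_N(\mathcal B)\ge1-\delta$. Let $\mathcal P$ be the set of probability measures proportional to $e^{-\|z\|^2/2}\kappa(dz)$, where $\kappa$ is a log-concave probability measure on $\mathcal B$. This set is weakly compact, and it is stable under conditioning on a half-space of positive measure.

**An extremal measure.** The maps $\nu\mapsto\nu(B_i)$ are upper semicontinuous, so
$$\mathcal F=\{\nu\in\mathcal P:\ \nu(B_i)\ge p_i(G)-\delta\text{ for all }i\}$$
is compact. It contains $\gamma_N(\cdot\mid\mathcal B)$. The maximizers of $\nu(B_m)$ over $\mathcal F$ form a nonempty compact set. Among them, choose $\nu$ whose barycenter has the largest norm. Let $E$ be the affine hull of its support, and let $\ell=\dim E$.

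**Showing that $\ell\le m-1$.** Suppose $\ell\ge m$, and fix $z_0$ in the relative interior of the support. For a unit vector $u$ parallel to $E$, let $H_u=\{z:\langle u,z-z_0\rangle\ge0\}$. Since $\nu$ has a density on $E$, the map
$$u\longmapsto\Big(\nu(B_i\cap H_u)-\nu(B_i)\nu(H_u)\Big)_{i=1}^{m-1}$$
is continuous and odd. Its domain is a sphere of dimension $\ell-1\ge m-1$. By the Borsuk–Ulam theorem, it vanishes at some $u$.

Let $\nu_+$ and $\nu_-$ be the conditionings of $\nu$ on $H_u$ and $H_{-u}$. Both lie in $\mathcal P$, both agree with $\nu$ on $B_1,\dots,B_{m-1}$, and $\nu$ is a strict convex combination of them.

If one of them gave $B_m$ more mass than $\nu$ does, it would lie in $\mathcal F$ and contradict maximality. So $\nu_\pm(B_m)=\nu(B_m)$, and both are maximizers. Their barycenters lie strictly on opposite sides of $\partial H_u$, so they are distinct. By strict convexity of $\|\cdot\|^2$, one has larger norm than the barycenter of $\nu$. This contradicts the choice of $\nu$.

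**The generator.** Identify $E$ isometrically with $\mathbb R^\ell$, taking as origin the point of $E$ closest to $0$. Then $\nu$ has a log-concave density with respect to $\gamma_\ell$. It is therefore a $1$-Lipschitz image of $\gamma_\ell$, by a constant map if $\ell=0$. Composing with a coordinate projection $\mathbb R^{m-1}\to\mathbb R^\ell$ gives $T$ with $T\sharp\gamma_{m-1}=\nu$. Finally,
$$p_i(G\circ T)=\nu(B_i)\ge p_i(G)-\delta.\qquad\square$$

### A.3 Proof of Theorem 3.4

**Dimension $m-1$.** The identity map is well-balanced by symmetry. Let $Z\sim\gamma_{m-1}$. We check that each constraint in (1) removes mass $o(1)$.

- Markov's inequality gives $\mathbb P(\|Z\|>m)\le1/m$.
- The standard normal variables $\langle u_i,Z\rangle$ are negatively correlated. By Slepian's inequality, their maximum stochastically dominates that of $m$ independent ones. Thus it is below $\tau$ with probability at most $(1-(\log m)/m)^m\le1/m$.
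- The Voronoi cone of $u_i$ has measure $1/m$, and its translate by $u_i/\log m$ satisfies the margin constraints. By (F2), these constraints remove total mass $O(1/\sqrt{\log m})$.

**Smaller dimensions.** Let $G\in\mathscr G_1^d$ have $\bar\alpha_G>0$. Write $\bar\alpha_G/m=\bar\Phi(t)$ and $\theta=t-\tau\ge0$. The functions $f_i=\langle u_i,G\rangle$ are $1$-Lipschitz. Since $\sum_iu_i=0$ and $\sum_iu_iu_i^\top=\frac m{m-1}I$, (F3) gives
$$\sum_i\mathbb Ef_i=0,\qquad\frac1m\sum_i\sqrt{\operatorname{Var}f_i}\le\sqrt{\frac d{m-1}}\le1-\frac\eta2.\tag{3}$$

We have $\gamma_d(f_i\ge\tau)\ge\bar\Phi(t)$. By (F1), $\gamma_d(f_i\ge\tau-r)\ge\bar\Phi(t-r)$ for all $r\ge0$. In other words, $f_i$ stochastically dominates $\min(g,t)-\theta$, where $g$ is standard normal. For each $i$, we can therefore couple $f_i$ with $g$ so that
$$f_i=g-(g-t)_+-\theta+e_i,\qquad e_i\ge0.$$
Put $\kappa=\mathbb E(g-t)_+\le\mathbb E(g-\tau)_+=o(1)$. The first identity in (3) gives $\frac1m\sum_i\mathbb Ee_i=\theta+\kappa$.

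Define $\lambda$ by $\mathbb P(|g|>\lambda)=\eta/4$, and let $\chi$ be $g$ clipped to $[-\lambda,\lambda]$. Then $\mathbb E\chi=0$ and $\mathbb E\chi^2\le1$. Gaussian integration by parts gives $\mathbb E[g\chi]=1-\eta/4$. Hence
$$\sqrt{\operatorname{Var}f_i}\ge\mathbb E[f_i\chi]\ge1-\frac\eta4-\lambda\kappa-\lambda\,\mathbb Ee_i.$$
Averaging over $i$ and using (3) yields $\theta+2\kappa\ge\eta/(4\lambda)$.

For large $m$, we thus have $\theta\ge\eta/(8\lambda)$ and $\tau\ge\sqrt{\log m}$. The lower bound on the hazard rate gives
$$\bar\alpha_G=m\bar\Phi(\tau+\theta)\le(\log m)\,e^{-\tau\theta}\le\exp\Big(-\frac{\eta}{16\lambda}\sqrt{\log m}\Big).\qquad\square$$

### A.4 Proof of Lemma 3.5

By volume comparison, a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^d$ has at least $2^d\ge m$ points. Choose $v_1,\dots,v_m$ among them.

There are offsets $\beta_i$ for which all the cells
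$$A_i=\{z:\ \langle v_i,z\rangle+\beta_i\ge\langle v_j,z\rangle+\beta_j\text{ for all }j\}$$
have measure $1/m$. This is the equal-mass power diagram of Aurenhammer et al. (1998). To obtain it, minimize $\mathbb E\max_i(\langle v_i,Z\rangle+\beta_i)$ subject to $\sum_i\beta_i=0$. This function is coercive on that hyperplane, and its partial derivatives are the cell measures.

If $z\in A_i$ and $z'\in A_j$ with $i\ne j$, then $\langle v_i-v_j,z-z'\rangle\ge0$. Therefore
$$\|(z+2\varepsilon v_i)-(z'+2\varepsilon v_j)\|\ge2\varepsilon\|v_i-v_j\|\ge\varepsilon.$$
The map that equals $X_i$ on $A_i+2\varepsilon v_i$ is thus well defined and $L$-Lipschitz. By Kirszbraun's theorem, a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. This gives $G\in\mathscr G_L^d$, and (F2) yields
$$p_i(G)\ge\gamma_d(A_i+2\varepsilon v_i)\ge\frac1m\,e^{-2\varepsilon(\sqrt{2\log m}+2\varepsilon+1)}.\qquad\square$$

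### A.5 Proof of Corollary 3.6

Let $G$ be the given generator, and put $h_i(z)=\operatorname{dist}(z,G^{-1}(S_i))$. This function is $1$-Lipschitz and vanishes with probability at least $m^{-2}$. The lower tail in (F4) gives $\mathbb Eh_i\le2\sqrt{\log m}$. The upper tail then gives
$$\mathbb P\big(h_i>4\sqrt{\log m}\big)\le m^{-2}.$$

By a union bound, some latent point lies within $4\sqrt{\log m}$ of every $G^{-1}(S_i)$. Hence there are points $X_i\in S_i$ with pairwise distances at most $8L\sqrt{\log m}$. Apply Lemma 3.5 with Lipschitz constant $KL$, so that $\varepsilon\le8\sqrt{\log m}/K$. Then
$$2\varepsilon\big(\sqrt{2\log m}+2\varepsilon+1\big)\le\frac{16\sqrt{\log m}}K\cdot19\sqrt{\log m}=\frac{304\log m}K.\qquad\square$$

### A.6 Proof of Theorem 3.7

Write $m=2^n$ and $s=\log_2(m/d)\in[1,n]$. Set
$$w=\lceil s/8\rceil,\qquad A=2^{n-2w},\qquad k=8n,\qquad\rho=\frac s{300\sqrt n},\qquad M=10n\,2^{s/4}.$$
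There will be $A$ addresses and $4^w$ word values, so $m=A4^w$ modes in all.

Define $t_A$ by $\bar\Phi(t_A)=1/A$. For large $n$ we have $2^{n/2}\le A\le2^n$, and so
$$t_A\ge\tfrac12\sqrt n,\qquad t_A+1\le2\sqrt n.\tag{4}$$
Since $2w\le s/4+2$, we also have
$$\frac{dM}A\le40n\,2^{-s/2}.\tag{5}$$

**Constructing the addresses.** There is a binary linear code of length $k$ with $A$ codewords and minimum weight at least $k/4$. Indeed, under a uniformly random generator matrix, each nonzero message is encoded with weight below $k/4$ with probability at most $e^{-k/8}=e^{-n}$, and $Ae^{-n}<1$.

Replace the bits $0,1$ by $\pm k^{-1/2}$. This gives unit vectors $v_1,\dots,v_A\in\mathbb R^k$ with
$$\langle v_a,v_{a'}\rangle\le\tfrac12\qquad(a\ne a').$$
By linearity, a group of coordinate sign changes permutes these vectors transitively.

Define the $2$-Lipschitz functions
$$\delta_a(y)=\max_{a'}\langle v_{a'},y\rangle-\langle v_a,y\rangle.$$
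By symmetry, each Voronoi cone $V_a=\{\delta_a=0\}$ has measure $1/A$. If $\delta_a(y)\le u$, then $y+2uv_a\in V_a$. So (F2) and (4) give
$$\gamma_k(\delta_a\le u)\le\frac1A\,e^{4u\sqrt n}\qquad(u\ge0).\tag{6}$$

To count the addresses that are nearly selected at $y$, let
$$\Gamma(y)=\sum_{a=1}^A\Big(2-\frac{\delta_a(y)}{6\rho}\Big)_+.$$
By its definition and by (6) with $u=12\rho$,
$$\#\{a:\delta_a(y)\le6\rho\}\le\Gamma(y),\qquad\mathbb E\Gamma\le2e^{48\rho\sqrt n}=2e^{0.16s}\le2\cdot2^{s/4}.\tag{7}$$

Now trim the cones:
$$Y_a=\big\{y:\ \|y\|_\infty\le n,\ \ \Gamma(y)\le M,\ \ \langle v_a-v_{a'},y\rangle\ge n^{-3}\text{ for all }a'\ne a\big\}\subset V_a.$$
On $V_a$ every $\delta_{a'}$ is linear, so $\Gamma$ is convex and piecewise linear there. Hence $Y_a$ is a convex polytope. The sign changes show that the $Y_a$ are congruent and have equal Gaussian measure.

The first constraint removes total mass at most $2ke^{-n^2/2}$. The second removes at most $1/(5n)$, by (7) and Markov's inequality. The third holds on $V_a+2n^{-3}v_a$, so it removes $O(n^{-5/2})$ by (F2). For large $n$, the union $Y=\bigcup_aY_a$ therefore satisfies
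$$\gamma_k(Y)\ge1-\frac1{2n}.$$

**Constructing the modes.** For $b\in\{1,2,3,4\}^w$, let
$$Q_b=\prod_{j=1}^w\Big[\frac{b_j-1}4+n^{-3},\ \frac{b_j}4-n^{-3}\Big].$$
These cubes have total volume $(1-8n^{-3})^w\ge1-1/(2n)$. The modes are
$$S_{a,b}=\big\{(y,x_1,\dots,x_A)\in\mathbb R^k\times([0,1]^w)^A:\ y\in Y_a,\ x_a\in Q_b\big\},$$
and $\mu^\star$ is uniform on their union.

They are congruent convex polytopes. Modes with the same address are at distance at least $2n^{-3}$. If $y\in Y_a$ and $y'\in Y_{a'}$ with $a\ne a'$, then $\langle v_a-v_{a'},y-y'\rangle\ge2n^{-3}$, so $\|y-y'\|\ge n^{-3}$.

**Proof of the first assertion.** Consider
$$(z_0,z_1,\dots,z_A)\longmapsto\big(z_0,\Phi(z_1),\dots,\Phi(z_A)\big),$$
where $z_0\in\mathbb R^k$, the other $z_a$ lie in $\mathbb R^w$, and $\Phi$ acts coordinatewise. This generator is $1$-Lipschitz and well-balanced. Its precision is at least $(1-1/(2n))^2\ge1-1/n$. Its latent dimension is $k+wA\le8n+m/4\le m-1$.

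For the second assertion, fix $G\in\mathscr G_K^d$. Write $G(z)=(y(z),x_1(z),\dots,x_A(z))$ and put
$$f_a(z)=\|x_a(z)-\mathbb Ex_a\|.$$

**Most words are almost frozen.** Call an address $a$ *light* if $\mathbb Ef_a^2\le K^2/M$. By (F3), $\sum_a\mathbb Ef_a^2\le K^2d$. So at most $dM$ addresses are not light.

**Most modes require a word to move.** Put $h=\sqrt w/16$, and fix an address $a$. In each coordinate, at least two of the four intervals that define the cubes $Q_b$ are at distance at least $1/8$ from that coordinate of $\mathbb Ex_a$. By Hoeffding's inequality, all but a fraction $e^{-w/8}$ of the values $b$ use such an interval in at least $w/4$ coordinates. For these values, $\operatorname{dist}(Q_b,\mathbb Ex_a)\ge h$, so $G^{-1}(S_{a,b})$ is contained in the closed set
$$B_a=\{z:\ y(z)\in Y_a,\ f_a(z)\ge h\}.$$
Their total contribution to $\omega_G$ is at most
$$q_a=\min\{\gamma_d(B_a),1/A\}.$$
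Every other mode contributes at most $1/m$. Hence
$$\omega_G\le\frac{dM}A+e^{-w/8}+\sum_{a\text{ light}}q_a.\tag{8}$$

**Many words move at once.** Let $r=\rho/K$, and define
$$I(z)=\{a\text{ light}:\ z\in B_a^r\}.$$
By (4), $r\le t_A$. If $q_a>0$, then $q_a=\bar\Phi(t)$ for some $t\ge t_A$, and (F1) gives $\gamma_d(B_a^r)\ge e^{rt_A/2}q_a$. Since $rt_A/2\ge s/(1200K)$,
$$\mathbb E|I|\ge e^{s/(1200K)}\sum_{a\text{ light}}q_a.\tag{9}$$
Moreover, $\rho\le\sqrt s/300\le h/2$. Since $G$ is $K$-Lipschitz,
$$a\in I(z)\quad\Longrightarrow\quad f_a(z)\ge h/2\ \text{ and }\ \operatorname{dist}(y(z),Y_a)\le\rho.\tag{10}$$

**The moving words belong to one of few short lists.** Let $\mathcal C$ be a maximal $\rho$-separated subset of $Y$. Every point of $Y$ is within $\rho$ of $\mathcal C$. Since $Y$ lies in the ball of radius $n\sqrt k$ and $\rho\ge1/(300\sqrt n)$, volume comparison gives
$$\log|\mathcal C|\le k\log\big(1+2n\sqrt k/\rho\big)\le Cn\log n.$$
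For $\xi\in\mathcal C$, define
$$\mathcal N_\xi=\{a\text{ light}:\ \delta_a(\xi)\le6\rho\},\qquad\Lambda_\xi(z)=\Big(\sum_{a\in\mathcal N_\xi}f_a(z)^2\Big)^{1/2}.$$
Because $\xi\in Y$, (7) gives $|\mathcal N_\xi|\le\Gamma(\xi)\le M$.

Suppose $I(z)$ is nonempty. By (10), some $\xi\in\mathcal C$ lies within $2\rho$ of $y(z)$. For every $a\in I(z)$, this same $\xi$ is within $3\rho$ of $Y_a\subset V_a$, so $\delta_a(\xi)\le6\rho$. Thus $I(z)\subset\mathcal N_\xi$. Using (10) again, we obtain for every $z$
$$\frac{h^2}4\,|I(z)|\le\max_{\xi\in\mathcal C}\Lambda_\xi(z)^2.\tag{11}$$

**No short list moves much.** Each $\Lambda_\xi$ is the norm of a coordinate projection of $G-\mathbb EG$, so it is $K$-Lipschitz. It involves at most $M$ light addresses, so $\mathbb E\Lambda_\xi^2\le K^2$. By (F4),
$$\mathbb E\max_{\xi\in\mathcal C}\Lambda_\xi^2\le2K^2+4K^2(\log|\mathcal C|+1)\le CK^2n\log n.\tag{12}$$

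**Proof of the second assertion.** Since $h\ge1/16$, inequalities (9), (11) and (12) give
$$\sum_{a\text{ light}}q_a\le CK^2n\log n\;e^{-s/(1200K)}.$$
Substituting this and (5) into (8),
$$\omega_G\le40n\,2^{-s/2}+e^{-s/64}+CK^2n\log n\;e^{-s/(1200K)}\le C'K^2n^2\,2^{-s/(1200K)}.$$
As $2^{-s}=d/m$, this is (2). $\square$

### A.7 Proof of Corollary 3.8

The lower bound is Corollary 3.6. For the upper bound, take the target of Theorem 3.7. It satisfies $\alpha^\star(m-1,1)\ge0.99$ for large $m$, and (2) gives
$$\alpha^\star(d,K)\le CK^2(\log m)^2\,m^{-\eta/(1200K)}.$$
Take $c=1/12000$ in the hypothesis on $K$. Then, for large $m$,
$$m^{\eta/(2400K)}\ge(\log m)^5\ge CK^2(\log m)^2,$$
which proves the claim. $\square$
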